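# Relaxed Representatives with Constant Guarantees for Both the Maximum and the Average Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Linkage methods with relaxed representatives, introduced by Laber and Batista, run in quadratic time and produce no inversions. Their $k$-clusterings approximate the maximum diameter and the $k$-center cost within $O(\min\{k,\log n\})$, and the average diameter within $O(k)$.

We give a deterministic method of this kind, `DRR`, for which both factors become constants. It runs in $O(n^2)$ time, has no inversions, and each of its levels is an 8-approximation for the maximum diameter and the $k$-center cost. Our main result is that **every** clustering of the input is matched by a pruning of this one dendrogram: the pruning has the same number of clusters, and its maximum and average diameters are both within a constant factor of those of the clustering. The 8-approximation of Dasgupta and Long lacks this property, since all of its prunings can lose a factor $\Omega(k/\log k)$.

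The merges of `DRR` can also be reordered, in $O(n^2)$ time, so that every level is a constant approximation for the average diameter. The results extend to each $\ell_p$ norm of the diameters, which yields the optimal trade-off between the two criteria.

## 1 Introduction

A hierarchical clustering of a set $\mathcal X$ of $n$ points starts from singletons and joins two clusters at a time. The joins are recorded in a binary tree, the dendrogram. Its appeal is that the user can build it first and decide later how many clusters are wanted and how they should be judged.

Linkage methods build the tree greedily from a distance between clusters. Laber and Batista [13] proposed linkage methods in which each cluster is represented by one of its points, and a union keeps the representative of one of its two parts. Their algorithms `CRM*` and `RMM*` take quadratic time and have no inversions. Their analysis leaves two gaps.

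The first concerns the maximum diameter. The factor $O(\min\{k,\log n\})$ is tight for `CRM*` [13], whereas a factor 8 is known for algorithms that are not presented as linkage methods [5, 10].

The second concerns the average diameter, for which the factor is $6k$. This is tight, up to a constant, for every method that merges the closest representatives, and single, complete and average linkage also lose $\Omega(k)$ [13]. Here the algorithm of [10] offers no remedy, even if its dendrogram may be pruned freely (Theorem D.2).

### 1.1 Contributions

We close both gaps with one dendrogram. Distances between representatives are rounded to powers of two, and the resulting ties are decided in favor of representatives that lie close to a dense region.

**Theoretical analyses.** Let $(\mathcal X,\mathrm{dist})$ be a metric space. A $k$-clustering $\mathcal C$ is a partition of $\mathcal X$ into $k$ nonempty sets. The largest and the mean diameter of these sets are denoted by $\text{max-diam}(\mathcal C)$ and $\text{avg-diam}(\mathcal C)$. For $1\le p<\infty$, let
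$$\|\mathcal C\|_p=\Big(\sum_{C\in\mathcal C}\mathrm{diam}(C)^p\Big)^{1/p}.$$
The minima of these three criteria over all $k$-clusterings are $\mathrm{OPT}_{DM}(k)$, $\mathrm{OPT}_{AV}(k)$ and $\mathrm{OPT}_p(k)$. The choice $p=1$ corresponds to the average diameter.

*Level $k$* of a hierarchical clustering is the clustering present after $n-k$ merges. A *pruning* is any partition of $\mathcal X$ into nodes of the dendrogram. For each $p$, our algorithm $\mathtt{DRR}_p$ has the following properties.

- **Complexity.** It takes $O(n^2)$ time and $O(n)$ working memory, with no dependence on the spread of the distances (Theorem 3.5).
- **Maximum diameter.** It has no inversions, and every level is an 8-approximation for the maximum diameter and for the $k$-center cost (Theorem 3.2).
- **Both criteria at once.** For every $k$ and every $k$-clustering $\mathcal C^*$, some pruning $\mathcal Q$ with exactly $k$ clusters satisfies
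$$\text{max-diam}(\mathcal Q)=O(\text{max-diam}(\mathcal C^*))\quad\text{and}\quad\|\mathcal Q\|_p=O(\|\mathcal C^*\|_p),$$
with absolute constants (Theorem 3.7). Thus one tree approximates the whole Pareto front of the two criteria, for all $k$.
- **Levels.** After a reordering of the merges, every level is an $O(1)$-approximation for $\|\cdot\|_p$ (Theorem 3.8). With $p=2$, every level is within $O(\sqrt k)$ of both $\mathrm{OPT}_{DM}(k)$ and $\mathrm{OPT}_{AV}(k)$. This improves the common factor $6k$ of [13, Theorem 3.4] to the best possible order (Corollary 3.9).

Table 1: Approximation factors in general metric spaces.

| Method | Maximum diameter, level $k$ | Average diameter, best pruning | Time |
|---|---|---|---|
| `RMM*` [13] | $O(\min\{k,\log n\})$ | not analyzed | $O(n^2)$ |
| `CRM*` [13] | $O(\min\{k,\log n\})$ | $O(k)$, attained by level $k$ | $O(n^2)$ |
| Dasgupta–Long [10] | $8$ | $\Omega(k/\log k)$ (this paper) | $O(n^2)$ |
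| $\mathtt{DRR}_1$ (this paper) | $8$ | $O(1)$ | $O(n^2)$ |

**Limitations.** The factor 8 improves on [13] but only equals the factor of [5, 10], and its proof is essentially theirs. The advance over those works is the additional guarantee for the same tree, within quadratic time. The constants in that guarantee are in the thousands, and we report no experiments. The dendrogram depends on $p$. Finally, the linkage function reads only two representatives, but the tie-breaking rule also inspects nearby clusters.

### 1.2 Related Work

**Bounds for the maximum diameter.** The classical linkage methods and `minimax` are analyzed in [2, 9, 10]; see [13, Table 1] for a summary. No hierarchy, however it is computed, can guarantee a factor below $3+2\sqrt2$ for the diameter or below 4 for the $k$-center cost [3].

**Sums of diameters and radii.** For a single $k$, Charikar and Panigrahy [7] gave a constant approximation, and the sum of radii now has a PTAS [16]. Combining such algorithms with the nesting framework of Lin et al. [14] gives a hierarchy for one criterion. That route has better constants than ours, but it calls the flat algorithm repeatedly and does not control the other criterion.

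**Two criteria.** Pareto fronts of pairs of objectives, for a given $k$, are studied in [1]. The closest work is by Taziki and Vakilian [15], who minimize the sum of radii subject to a radius bound $R$. For one pair $(k,R)$, and allowing radius $5R$, they obtain a factor $O(\log k)$ in $O(n^2\log k+nk^2)$ time and a factor $3.504+\varepsilon$ in $O(n^{3+18/\varepsilon}\log n)$ time. We obtain a constant factor in $O(n^2)$ time from a tree that depends on neither $k$ nor $R$, although with a much larger constant in place of 5. They also determine the trade-off between the two approximation factors for flat clustering. Corollary 3.9 attains that trade-off at all levels of a hierarchy.

**Trees that preserve clustering costs.** Henzinger, Leniowski and Mathieu [11] build a tree that preserves the sum of radii with opening costs, for every subset of clients, within a factor exponential in the doubling dimension. Our recurrence (1) is the analogue of their dynamic program. Chakrabarty, Goyal and Krishnaswamy [4] build a tree from greedy nets whose order is dictated by one LP solution.

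**Techniques.** Giving priority to dense balls goes back at least to [6]. Charging a price per cluster and combining two solutions at a critical price follows [7, 12], and the reordering uses the doubling scheme of [8, 14]. The new ingredient is a ranking that is valid for all prices and all diameter bounds together (Lemma 3.6).

## 2 Preliminaries

We use the framework of [13]. Each cluster $A$ has a representative $c_A\in A$. A step merges two active clusters $A,B$ that minimize a linkage function, and $A\cup B$ is represented by $c_A$ or $c_B$. Our linkage function is
$$\mathrm{link}(A,B)=2^{\lceil\log \mathrm{dist}(c_A,c_B)\rceil},$$
with logarithms in base 2.

**The $k$-center cost function.** Let $\mathrm{cost}(A)=\max_{x\in A}\mathrm{dist}(c_A,x)$, so that $\mathrm{diam}(A)\le2\,\mathrm{cost}(A)$. The $k$-center cost of a clustering is the largest cost of its clusters. Its optimum is at least $\mathrm{OPT}_{DM}(k)/2$.

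**Dendrograms and inversions.** We identify a node with its set of points. Singletons have height 0, and the node formed from $A$ and $B$ has height $h(A\cup B)=\mathrm{link}(A,B)$. An inversion is a merge that is lower than the preceding one. The *weight* of a family $\mathcal Q$ of nodes is $\mathrm{wt}(\mathcal Q)=\sum_{C\in\mathcal Q}h(C)^p$.

**Additional notation.** We write $\mathrm{dist}(x,F)=\min_{y\in F}\mathrm{dist}(x,y)$, which is $\infty$ for $F=\emptyset$. A function $v$ on clusters is extended to families by summation. We assume $n\ge2$. Distance queries and arithmetic, including rounded logarithms and $p$th powers, take unit time.

## 3 Algorithms

### 3.1 The class $\mathcal{RRR}$

For an integer $s$, let $u_s=32^s$. *Stage $s$* consists of the merges with height in $(u_s,u_{s+1}]$, and $\mathcal L_s$ is the clustering at its start. Let $s_0$ be the largest integer for which $2u_{s_0}$ is smaller than every distance between distinct points.

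Algorithm 1 defines the class of *Ranked Relaxed Representatives* ($\mathcal{RRR}$). Its members differ only in line 3.

**Algorithm 1** Methods in $\mathcal{RRR}$.

1. Start with $n$ singletons, each represented by its point.
2. **For** $s=s_0,s_0+1,\dots$, until one cluster remains:
3. &emsp;Fix a total order, the *ranking*, on the current representatives.
4. &emsp;**While** some pair of active clusters has link at most $u_{s+1}$:
5. &emsp;&emsp;Among the ordered pairs $(A,B)$ of minimum link, take one with $c_A$ ranked earliest.
6. &emsp;&emsp;Merge $A$ and $B$, keeping $c_A$ as the representative.

After the last merge we set $\mathcal L_s=\{\mathcal X\}$. The following facts hold for any ranking and are proved in Appendix A.

**Proposition 3.1.** *A method in $\mathcal{RRR}$ has no inversions. Moreover:*

*(a) if $C$ is formed from $A$ and $B$ with $c_C=c_A$, then $h(B)\le h(C)/2$;*

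*(b) every node $C$ has $\mathrm{cost}(C)\le2h(C)$ and $\mathrm{diam}(C)\le4h(C)$;*

*(c) distinct representatives of $\mathcal L_s$ are at distance greater than $u_s$;*

*(d) if $A\in\mathcal L_s$ and $A\subseteq C\in\mathcal L_{s+1}$, then $\mathrm{dist}(c_A,c_C)\le62u_s$, and $c_C$ is ranked no later than $c_A$ in stage $s$.*

**Theorem 3.2.** *For every $k$, level $k$ of a method in $\mathcal{RRR}$ is an 8-approximation for the maximum diameter and for the $k$-center cost.*

A node may pass through many intermediate clusters while it is being formed. The next proposition keeps their weight small, which will let us reach exactly $k$ clusters.

**Proposition 3.3.** *Let $\mathcal Q$ be a partition of a node $M$ into nodes. The merges that lead from $\mathcal Q$ to $\{M\}$ can be ordered so that, at every moment, the clusters that are present and do not belong to $\mathcal Q$ have total weight at most $2h(M)^p$.*

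We call this procedure *assembling* $M$.

### 3.2 The DRR algorithm

*Densest Relaxed Representatives*, $\mathtt{DRR}_p$, is the member of $\mathcal{RRR}$ with the following ranking.

Suppose that every cluster used in a pruning costs a price $\lambda\ge0$, and let $w_s=u_{s+1}^p$. Define the *value* of a cluster by $v^\lambda_{s_0}(A)=\lambda$ for $A\in\mathcal L_{s_0}$ and
$$v^\lambda_{s+1}(C)=\min\Big\{\lambda+w_s,\ \sum_{A\in\mathcal L_s,\,A\subseteq C}v_s^\lambda(A)\Big\}\qquad(C\in\mathcal L_{s+1}).\tag{1}$$
The two terms correspond to keeping $C$ whole and to splitting it.

Clusters $A,Z\in\mathcal L_s$ are *neighbors* if $\mathrm{dist}(c_A,c_Z)\le6u_s$. Let $N(Z)$ be the set of neighbors of $Z$, including $Z$. The *score* of $Z$ is the lowest price at which its neighborhood is worth replacing by one cluster:
$$\sigma_s(Z)=\inf\{\lambda\ge0:\ v_s^\lambda(N(Z))\ge\lambda+w_s\},\qquad\inf\emptyset=\infty .$$

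In stage $s$, $\mathtt{DRR}_p$ ranks the representatives $c_A$ by nondecreasing
$$\min_{Z\in N(A)}\sigma_s(Z),$$
breaking ties arbitrarily. This ranking does not depend on $\lambda$.

**Time complexity.** The values for all prices can be stored with one number per point.

**Proposition 3.4.** *For every $s\ge s_0$ there are thresholds $\theta_x\in(0,\infty]$, infinite exactly at the representatives of $\mathcal L_s$, such that*
$$v_s^\lambda(A)=\sum_{x\in A}\min\{\lambda,\theta_x\}\qquad\text{for all }A\in\mathcal L_s\text{ and }\lambda\ge0.$$
*Moreover, $v_s^\lambda(N(Z))\ge\lambda+w_s$ if and only if $\sigma_s(Z)\le\lambda$.*

**Theorem 3.5.** *$\mathtt{DRR}_p$ can be implemented in $O(n^2)$ time with $O(n)$ working memory.*

The implementation is in Appendix E. Over all stages it examines at most $4n$ representatives, counted with repetition, and spends $O(n)$ time on each.

**Approximation bounds.** For $F\subseteq\mathcal X$, let $\Phi_s^\lambda(F)$ be the total value of the clusters of $\mathcal L_s$ that are far from $F$:
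$$\Phi^\lambda_s(F)=\sum_{A\in\mathcal L_s:\ \mathrm{dist}(c_A,F)>2u_s}v^\lambda_s(A).$$
In our application, $F$ is the union of the reference clusters that are too wide for the current stage. The next lemma says that a stage does at least as well as any collection of narrow sets.

**Lemma 3.6.** *Let $s\ge s_0$, $\lambda\ge0$ and $F\subseteq\mathcal X$. Let $S_1,\dots,S_m\subseteq\mathcal X$, with $m\ge0$, have diameter at most $2u_s$. Then*
$$\Phi^\lambda_{s+1}(F)\le\Phi^\lambda_s(F\cup S_1\cup\dots\cup S_m)+m(\lambda+w_s).$$

To prove it, we give each cluster of $\mathcal L_{s+1}$ its own family of clusters of $\mathcal L_s$, its core, whose value pays for it. The ranking ensures that a set $S_i$ with a large value around it interferes with at most one core. The lemma loses no multiplicative factor, so it can be chained over any number of stages. This leads to our main result.

**Theorem 3.7.** *For every $k$ and every $k$-clustering $\mathcal C^*$, the dendrogram of $\mathtt{DRR}_p$ has a pruning $\mathcal Q$ with exactly $k$ clusters such that*
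$$\max_{C\in\mathcal Q}h(C)\le512\,\text{max-diam}(\mathcal C^*)\quad\text{and}\quad\mathrm{wt}(\mathcal Q)\le3\cdot512^p\,\|\mathcal C^*\|_p^p.\tag{2}$$
*Consequently,*
$$\text{max-diam}(\mathcal Q)\le2^{11}\,\text{max-diam}(\mathcal C^*)\quad\text{and}\quad\|\mathcal Q\|_p\le3^{1/p}\,2^{11}\,\|\mathcal C^*\|_p .$$

The proof is in Appendix B. The last two bounds also hold with costs in place of diameters on both sides, because $\mathrm{cost}\le2h$ in $\mathcal Q$ and $\mathrm{diam}\le2\,\mathrm{cost}$ in $\mathcal C^*$. Given a bound on the heights, prunings of minimum weight for all $k$ can be found in $O(n^2)$ time (Appendix E.2).

### 3.3 Reordering the merges

Any order of the merges in which children precede parents gives a hierarchical clustering with the same tree and the same representatives. The order of Algorithm 1 suits the maximum diameter, and another order suits $\|\cdot\|_p$.

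**Theorem 3.8.** *The merges of $\mathtt{DRR}_p$ can be reordered in $O(n^2)$ time so that, for every $k$, level $k$ is a clustering $\mathcal C$ with $\|\mathcal C\|_p\le18^{1/p}\,2^{11}\,\mathrm{OPT}_p(k)$.*

**Corollary 3.9.** *These levels satisfy*
$$\text{max-diam}(\mathcal C)=O(k^{1/p})\,\mathrm{OPT}_{DM}(k)\quad\text{and}\quad\text{avg-diam}(\mathcal C)=O(k^{1-1/p})\,\mathrm{OPT}_{AV}(k).$$

The proofs are in Appendix C. By Theorem D.1, the product of the two factors cannot be $o(k)$. In particular, no single order of the merges can give constant factors for both criteria.

## 4 Conclusions

With a suitable tie-breaking rule, a quadratic-time linkage method produces one dendrogram that serves the maximum diameter, the average diameter and every compromise between them within constant factors. Two questions remain: how far the constants of Theorem 3.7 can be reduced, and what factor one dendrogram can achieve for all $p$ together.

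## A Proofs of Section 3.1

### A.1 Proof of Proposition 3.1

*Proof.* A merge deletes one representative and creates none. Since the link depends only on representatives, its minimum never decreases. Hence there are no inversions.

(a) Suppose that $h(B)=h(C)$. Then $c_B$ was kept in an earlier merge of the same height, and thus of the same stage. At that moment, the clusters represented by $c_A$ and $c_B$ also formed a pair of minimum link. So $c_B$ is ranked before $c_A$, which contradicts $c_C=c_A$. Therefore $h(B)<h(C)$, and the claim follows because positive heights are powers of two.

(b) Singletons have cost 0. With the notation of (a), induction gives
$$\mathrm{cost}(C)\le\max\{2h(A),\ h(C)+2h(B)\}\le2h(C).$$

(c) For $s=s_0$ this follows from the choice of $s_0$. Otherwise, every link exceeds $u_s$ at the end of stage $s-1$. As $u_s$ is a power of two, so does every distance between representatives.

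(d) Follow the cluster that contains $A$ during stage $s$. Whenever its representative changes, the new one is ranked earlier, and its distance from the old one is at most the height of the merge. By (a), these changes occur at distinct heights. Their total length is thus at most $(2+4+8+16+32)u_s=62u_s$. □

### A.2 Proof of Theorem 3.2

*Proof.* The case $k=n$ is trivial. Otherwise, let $h$ be the height of merge number $n-k$. Just before it, there are $k+1$ representatives with pairwise link at least $h$, and hence pairwise distance greater than $h/2$. Every $k$-clustering puts two of them together. So $\mathrm{OPT}_{DM}(k)>h/2$, and the optimal $k$-center cost exceeds $h/4$.

Every cluster of level $k$ has height at most $h$. By Proposition 3.1(b), its diameter is at most $4h$ and its cost is at most $2h$. □

### A.3 Proof of Proposition 3.3

*Proof.* We use induction on $|M|$. If $\mathcal Q=\{M\}$, there is nothing to do. Otherwise, let $A$ and $B$ be the children of $M$, with $c_M=c_A$. Then $\mathcal Q$ consists of a partition of $A$ and a partition of $B$. Assemble $A$, then assemble $B$, and finally merge them.

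During the first part, the weight in question is at most $2h(A)^p\le2h(M)^p$. During the second, Proposition 3.1(a) bounds it by
$$h(A)^p+2h(B)^p\le(1+2^{1-p})\,h(M)^p\le2h(M)^p.$$
At the end it equals $h(M)^p$. □

## B Proofs of Section 3.2

### B.1 Proof of Proposition 3.4

*Proof.* For $s=s_0$, set all thresholds to $\infty$. Assume that thresholds exist for $s$, and let $C\in\mathcal L_{s+1}$.

*Case 1) $C\in\mathcal L_s$.* We have $v_s^\lambda(C)\le\lambda+w_{s-1}<\lambda+w_s$, so (1) leaves the value unchanged. We keep the thresholds in $C$.

*Case 2) $C\notin\mathcal L_s$.* Let $f(\lambda)=\sum_{x\in C\setminus\{c_C\}}\min\{\lambda,\theta_x\}$. The sum includes a representative of $\mathcal L_s$, so $f$ increases strictly and continuously from 0 to $\infty$. Let $\tau>0$ solve $f(\tau)=w_s$. Then
$$v^\lambda_{s+1}(C)=\lambda+\min\{w_s,f(\lambda)\}=\lambda+f(\min\{\lambda,\tau\}).$$
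It therefore suffices to replace $\theta_x$ by $\min\{\theta_x,\tau\}$ for all $x\in C\setminus\{c_C\}$.

For the last assertion, note that $c_Z$ contributes exactly $\lambda$ to $v_s^\lambda(N(Z))$. Hence $v_s^\lambda(N(Z))-\lambda$ is continuous and nondecreasing in $\lambda$. □

### B.2 Proof of Lemma 3.6

*Proof.* We drop the superscript $\lambda$ and put $G=\lambda+w_s$. Call $Z\in\mathcal L_s$ *dense* if $v_s(N(Z))\ge G$. Call $A\in\mathcal L_s$ *hot* if it has a dense neighbor, and *cold* otherwise. By Proposition 3.4, $A$ is hot exactly when $\min_{Z\in N(A)}\sigma_s(Z)\le\lambda$. So all hot clusters are ranked before all cold ones.

For $C\in\mathcal L_{s+1}$, let $A_C$ be the cluster of $\mathcal L_s$ represented by $c_C$. We define the *core* $K(C)\subseteq\mathcal L_s$ as follows.

- If $A_C$ is hot, choose a dense neighbor $Z$ of $A_C$ and set $K(C)=N(Z)$. All members of this *hot core* are hot, and their representatives are within $12u_s$ of $c_C$.
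- If $A_C$ is cold, let $K(C)$ consist of the clusters of $\mathcal L_s$ contained in $C$. By Proposition 3.1(d), all members of this *cold core* are cold, and their representatives are within $62u_s$ of $c_C$.

In both cases (1) gives
$$v_{s+1}(C)\le\min\{G,\ v_s(K(C))\},\tag{3}$$
where for a hot core we use $v_s(K(C))\ge G$.

Representatives of $\mathcal L_{s+1}$ are more than $32u_s$ apart. Hence members of the hot cores of two different clusters have representatives more than $(32-24)u_s>6u_s$ apart, so they are neither equal nor neighbors. Cold cores are disjoint from each other and from hot cores. Thus all cores are pairwise disjoint.

Now let $T_i=\{A\in\mathcal L_s:\mathrm{dist}(c_A,S_i)\le2u_s\}$. Since $\mathrm{diam}(S_i)\le2u_s$, any two members of $T_i$ are neighbors. Call $T_i$ *heavy* if $v_s(T_i)\ge G$, and *light* otherwise. Every member $A$ of a heavy $T_i$ is dense, because $T_i\subseteq N(A)$, and is therefore hot. It follows that a heavy $T_i$ meets no cold core and at most one hot core.

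Let $m'$ be the number of indices $i$ with $T_i$ heavy. We divide the clusters $C$ counted in $\Phi_{s+1}(F)$ into two groups.

*Group 1) $K(C)$ meets a heavy $T_i$.* There are at most $m'$ such clusters. By (3), they contribute at most $m'G$.

*Group 2) $K(C)$ meets no heavy $T_i$.* We have $\mathrm{dist}(c_C,F)>2u_{s+1}=64u_s$, so every $A\in K(C)$ has $\mathrm{dist}(c_A,F)>2u_s$. Hence $A$ either lies in a light $T_i$ or is counted in $\Phi_s(F\cup S_1\cup\dots\cup S_m)$. By (3) and the disjointness of the cores, this group contributes at most
$$(m-m')G+\Phi_s(F\cup S_1\cup\dots\cup S_m).$$

Adding the two contributions proves the lemma. □

### B.3 Proof of Theorem 3.7

*Proof.* For $k=n$, take the singletons. Assume that $k<n$.

For each cluster $S\in\mathcal C^*$ with at least two points, let $s(S)$ be the least integer $s$ with $\mathrm{diam}(S)\le2u_s$. Then $s(S)>s_0$ and
$$\mathrm{diam}(S)>2u_{s(S)-1}=u_{s(S)+1}/512.$$
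Let $t=1+\max_Ss(S)$ and $W=\sum_Sw_{s(S)}$, where $S$ ranges over these clusters. We obtain
$$u_t\le512\,\text{max-diam}(\mathcal C^*)\quad\text{and}\quad u_t^p\le W\le512^p\|\mathcal C^*\|_p^p.\tag{4}$$

**A bound for every price.** Let $F_s$ be the union of the clusters $S$ with $s(S)\ge s$, and let $m_s$ be the number of those with $s(S)=s$. Lemma 3.6 gives
$$\Phi^\lambda_{s+1}(F_{s+1})\le\Phi_s^\lambda(F_s)+m_s(\lambda+w_s).$$
The clusters of $\mathcal L_{s_0}$ are singletons of value $\lambda$, so $\Phi^\lambda_{s_0}(F_{s_0})$ is at most $\lambda$ times the number of singletons in $\mathcal C^*$. Moreover, $F_t=\emptyset$. Summing over $s_0\le s<t$ yields $v_t^\lambda(\mathcal L_t)\le k\lambda+W$.

Call a pruning *admissible* if all its nodes have height at most $u_t$. Let $V(\lambda)$ be the minimum of $\lambda|\mathcal Q|+\mathrm{wt}(\mathcal Q)$ over admissible prunings $\mathcal Q$. Every $C\in\mathcal L_{s+1}$ has $h(C)^p\le w_s$. So, by induction on (1), each $A\in\mathcal L_s$ has a partition $\mathcal Q_A$ into nodes with $\lambda|\mathcal Q_A|+\mathrm{wt}(\mathcal Q_A)\le v_s^\lambda(A)$. Taking $s=t$, we get
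$$V(\lambda)\le k\lambda+W\qquad\text{for all }\lambda\ge0.\tag{5}$$

**A critical price.** There are finitely many admissible prunings, and each is optimal on a closed set of prices. At $\lambda=0$, the only optimal one consists of the $n>k$ singletons. By (5), for large $\lambda$ every optimal pruning has at most $k$ clusters.

Let $\lambda^*>0$ be the least price at which some optimal pruning $\mathcal Q^-$ has at most $k$ clusters. Letting $\lambda$ increase to $\lambda^*$, we also find a pruning $\mathcal Q^+$ that is optimal at $\lambda^*$ and has more than $k$ clusters.

**Exactly $k$ clusters.** Any two nodes are nested or disjoint. So the maximal members $M_1,\dots,M_r$ of $\mathcal Q^+\cup\mathcal Q^-$ partition $\mathcal X$. Both prunings induce a partition of each $M_i$, and at least one of these two partitions is $\{M_i\}$. The two partitions contribute equally to the objective at price $\lambda^*$, since otherwise exchanging them would improve $\mathcal Q^+$ or $\mathcal Q^-$.

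Transform $\mathcal Q^+$ into $\mathcal Q^-$ by switching one $M_i$ at a time. All intermediate prunings are admissible and optimal at $\lambda^*$. Consider the first switch that leaves at most $k$ clusters, and let $\mathcal Q'$ be the pruning just before it. Since $|\mathcal Q'|>k$, (5) gives
$$\mathrm{wt}(\mathcal Q')=V(\lambda^*)-\lambda^*|\mathcal Q'|\le W.$$

This switch reduces the number of clusters, so it replaces a partition of some $M_i$ by $\{M_i\}$. Starting from $\mathcal Q'$, assemble $M_i$ and stop when exactly $k$ clusters remain. The resulting pruning $\mathcal Q$ is admissible, and Proposition 3.3 gives
$$\mathrm{wt}(\mathcal Q)\le W+2u_t^p\le3W.$$
Together with (4), this proves (2). The bounds on the diameters follow from Proposition 3.1(b). □

## C Proofs of Section 3.3

### C.1 Proof of Theorem 3.8

*Proof.* For $k<n$, let $W_k>0$ be the minimum weight of a pruning with at most $k$ clusters. By (2), $W_k\le3\cdot512^p\,\mathrm{OPT}_p(k)^p$. Let $I=\{\lceil\log W_k\rceil:1\le k<n\}$. For $i\in I$, let $\mathcal Q_i$ have the fewest clusters among the prunings of weight at most $2^i$.

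Start from the singletons and run one phase for each $i\in I$, in increasing order. Phase $i$ considers the nodes $M\in\mathcal Q_i$ in turn. If $M$ is contained in a current cluster, it is skipped. Otherwise it is a union of current clusters, and we assemble it. At the end of the phase there are at most $|\mathcal Q_i|$ clusters. In particular, the last phase ends with $\{\mathcal X\}$.

When the assembly of $M$ begins in phase $i$, each current cluster of positive height differs from $M$ and belongs to some $\mathcal Q_j$ with $j\le i$. By Proposition 3.3, the total weight throughout this assembly is at most
$$\Big(\sum_{j\in I,\,j\le i}\mathrm{wt}(\mathcal Q_j)-h(M)^p\Big)+2h(M)^p\le2^{i+1}+2^i=3\cdot2^i.$$

For $k<n$, level $k$ is reached no later than phase $\lceil\log W_k\rceil$. Its weight is thus at most $6W_k\le18\cdot512^p\,\mathrm{OPT}_p(k)^p$, and Proposition 3.1(b) gives the stated bound.

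By Appendix E.2, all $W_k$ are found in $O(n^2)$ time. There are fewer than $n$ phases, and each is carried out by an $O(n)$-time traversal of the dendrogram. □

### C.2 Proof of Corollary 3.9

*Proof.* For the first bound, use $\text{max-diam}(\mathcal C)\le\|\mathcal C\|_p$ and $\mathrm{OPT}_p(k)\le k^{1/p}\,\mathrm{OPT}_{DM}(k)$. For the second, use $\text{avg-diam}(\mathcal C)\le k^{-1/p}\|\mathcal C\|_p$ and $\mathrm{OPT}_p(k)\le\mathrm{OPT}_1(k)=k\,\mathrm{OPT}_{AV}(k)$. □

## D Lower Bounds

The first result is the diameter version of [15, Theorem 1.1]. We include a proof for completeness, using a rescaled form of an instance from [13, Appendix D].

**Theorem D.1.** *For every $k$ and $\alpha\ge1$ there is an instance in which every $k$-clustering $\mathcal C$ with $\text{max-diam}(\mathcal C)\le\alpha\,\mathrm{OPT}_{DM}(k)$ has $\text{avg-diam}(\mathcal C)\ge\frac{k}{2\alpha}\mathrm{OPT}_{AV}(k)$.*

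*Proof.* Take $k$ disjoint pairs of points, with distance 1 inside each pair and $2\alpha$ otherwise. Then $\mathrm{OPT}_{DM}(k)=1$, so $\mathcal C$ must consist of the pairs and has average diameter 1. One cluster of $k+1$ points together with $k-1$ singletons has average diameter at most $2\alpha/k$. □

Next we show that the factor 8 does not by itself give good prunings. The algorithm of Dasgupta and Long [10] numbers the points by a farthest-first traversal from an arbitrary first point. Let $R_i$ be the distance from point $i$ to the earlier points. The first point has class 0, and point $i\ge2$ has class $j$ if $R_2/2^j<R_i\le R_2/2^{j-1}$. Each point but the first is joined by an edge to its closest point of smaller class. The merges follow these edges in decreasing order of $i$.

**Theorem D.2.** *For infinitely many $k$, there are an instance and a first point for which every pruning of the Dasgupta–Long dendrogram with $k$ clusters has average diameter at least $\frac{k-1}{2\log k}\mathrm{OPT}_{AV}(k)$.*

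*Proof.* Let $L\ge1$, $q=2^L$ and $k=qL+1$. Take $q$ rays, called legs, with a common origin. On each leg, place $k+1$ points at depth 1 and one point at each depth $2^j$, for $1\le j\le L$. The points at depth $2^j$ form layer $j$. Place one more point $o$ at depth $1/2$ on an additional ray. The distance between distinct points is the maximum of 1 and their distance in this tree, which defines a metric.

Putting $o$ and layer 0 in one cluster, and leaving the other $qL$ points alone, gives a $k$-clustering whose diameters add up to 2.

Start the traversal at $o$. It first selects layer $L$, with $R_i=2^L+1/2$. Suppose that all layers above $j$ have been selected, where $j<L$. Then each unselected point of layer $j$ is at distance exactly $2^j$ from the selected points. If $j\ge1$, the points of lower layers are within $2^{j-1}+1/2<2^j$ of $o$. So the layers are selected in decreasing order, and layer $j$ is class $L-j+1$.

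A point of layer $j<L$ is joined to the point of layer $j+1$ on its own leg. Indeed, that point is at distance $2^j$, while $o$ is at distance $2^j+1/2$ and all other candidates are farther still. Layer $L$ is joined to $o$. Consequently, a node that is neither $\{o\}$ nor contained in one leg includes $o$ and a point of layer $L$, and its diameter exceeds $q$.

If a pruning with $k$ clusters has no such node, then on each leg two of the $k+1$ points of layer 0 share a cluster. This gives $q$ distinct clusters of diameter at least 1. In either case the diameters add up to at least $q$. The ratio is at least $q/2=(k-1)/(2L)$, and $L\le\log k$. □

## E Implementation

### E.1 Proof of Theorem 3.5

*Proof.* We maintain the cluster of each point and a list of the points sorted by the thresholds of Proposition 3.4. Each representative $x$ also stores $\delta(x)$, the distance to its nearest other representative when this quantity was last computed. As representatives only disappear, $\delta(x)$ is a lower bound on the current distance. Initialization takes $O(n^2)$ time.

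A representative $x$ of $\mathcal L_s$ is a *candidate* in stage $s$ if $\delta(x)\le32u_s$. Any other representative takes part in no merge of the stage, and its cluster has no neighbor but itself. Its rank is irrelevant and the thresholds of its cluster do not change. We therefore jump to the next stage that has a candidate, run that stage on the candidates, and recompute $\delta$ for those that survive.

**Cost of a stage.** A stage with $c$ candidates takes $O(cn)$ time:

- A score is infinite if $N(Z)=\{Z\}$. Otherwise it solves $\sum_{x\in Y}\min\{\lambda,\theta_x\}=w_s$, where $Y$ is the union of the clusters in $N(Z)$ with $c_Z$ removed. A scan of the sorted list solves this equation in $O(n)$ time.
- The ranking is obtained from the scores in $O(c^2)$ time.
- For each of the five heights $h$, in increasing order, we visit the candidates by rank. Each one that is still a representative absorbs all clusters whose representatives are within distance $h$ of it. This realizes lines 4–6 of Algorithm 1 with $O(c^2)$ distance queries.
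- Each new cluster of $\mathcal L_{s+1}$ is relabeled, and its thresholds are updated as in Appendix B.1, in $O(n)$ time. All thresholds that change receive the same value, so the sorted list is restored in $O(n)$ time.
- Each recomputation of $\delta$ takes $O(n)$ time, and so does finding the next stage.

Neighborhoods are recomputed when needed, so $O(n)$ memory suffices.

**Number of candidates.** Let $x$ be a candidate in stage $s$, and let $y$ be the representative that determined $\delta(x)$. The cluster of $x$ has not changed since then, so $y$ lies in another cluster of $\mathcal L_s$. Let $x'$ be the representative of that cluster. By Proposition 3.1(b),
$$\mathrm{dist}(x,x')\le32u_s+2u_s=34u_s.$$

Let $D$ be the set of representatives that disappear in stage $s$ or $s+1$. The other representatives of $\mathcal L_s$ are more than $1024u_s$ apart, by Proposition 3.1(c). Hence $x\notin D$ implies $x'\in D$, and distinct candidates outside $D$ have distinct points $x'$. Stage $s$ thus has at most $2|D|$ candidates.

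Each of the $n-1$ merges is counted in at most two stages. The total number of candidates is therefore at most $4(n-1)$, and the running time is $O(n^2)$. □

### E.2 Computing prunings of minimum weight

For a node $M$ and $1\le j\le|M|$, let $T(M,j)$ be the minimum weight of a partition of $M$ into exactly $j$ nodes. Then $T(M,1)=h(M)^p$; if a bound on the heights is given and $M$ violates it, we set $T(M,1)=\infty$ instead. If $M$ has children $A$ and $B$, then for $j\ge2$,
$$T(M,j)=\min\{T(A,a)+T(B,b):\ a+b=j,\ 1\le a\le|A|,\ 1\le b\le|B|\}.$$

The table of $M$ takes $O(|A||B|)$ time. Each pair of points is brought together by exactly one merge, so these products add up to $\binom n2$. All tables are thus computed in $O(n^2)$ time and space. By storing the minimizers, any one optimal pruning can be recovered in $O(n)$ time.
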